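\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\att}{\mathsf{ATT}}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A short proof of critical attention scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Long-context transformers multiply their attention scores by a factor $\beta$
that grows with the number $n$ of tokens. Chen, Lin, Polyanskiy and Rigollet
proved that, for simplex and almost-simplex inputs, attention undergoes a phase
transition at $\beta\asymp\log n$: it contracts the tokens below the transition
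and leaves their directions unchanged above it.

We give a short, self-contained proof of this theorem and of its counterpart
for gradients. The proof follows one number per token, the weight that the
token gives to itself, and replaces asymptotic expansions of exponential sums
by a homothety, a convexity bound and the Cauchy--Schwarz inequality. It also
yields the optimal contraction constant in the subcritical regime.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A self-attention layer replaces each of $n$ tokens in $\R^d$ by a weighted
average of all of them. If the tokens are first normalized to unit vectors
$y_1,\dots,y_n$, and the key, query and value matrices are the identity, this
average is
\begin{equation}\label{e:att}
  \att(y_i)=\sum_{k=1}^n A_{ik}y_k,\qquad
  A_{ik}=\frac{e^{a_{ik}}}{\sum_{l=1}^n e^{a_{il}}},\qquad
  a_{ik}=\beta\langle y_i,y_k\rangle .
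\end{equation}

Averaging pulls tokens together~\cite{DCL21,GLPR23,GLPR25}, and several
long-context methods resist this by letting $\beta$ grow with
$n$~\cite{PQFS23,Bai23,Nak25}. Chen, Lin, Polyanskiy and Rigollet~\cite{CLPR26}
justified the choice $\beta=\gamma\log n$ by proving a phase transition in
$\gamma$, both for the angles between output tokens and for the Jacobian of the
layer. For the angles, they expand the output inner products into single and
double exponential sums and extract the dominant terms in each regime, through
four lemmas. For the Jacobian they use ten more, and in the simplex case the
answer emerges from a cancellation among three terms of order $\beta^2$. The
final formulas are simple, which prompts the following question:

\begin{center}
  \emph{How much of the attention matrix does the phase transition depend on?}
\end{center}

We show that it is enough to estimate the \emph{self-weight} $p_i=A_{ii}$, which
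is the largest entry of row $i$. Three observations, each valid for every $n$
and every $\beta>0$, turn this estimate into the theorems.
\begin{enumerate}
\item On a simplex, attention is a homothety about the centroid. One formula
therefore covers all three regimes and all residual strengths.
\item If distinct tokens have inner product at most $\rho_2\in(0,1)$, then
$\att(y_i)$ has inner product at most $\rho_2+p_i$ with every token. By
convexity the same bound holds for its inner product with itself, so no double
sum has to be expanded.
\item Up to an error that does not grow with $d$, the Jacobian can be computed
as if the weights $A_{ik}$ were constants. No cancellation is needed.
\end{enumerate}

Our argument keeps two ideas from~\cite{CLPR26}. One is to compare the diagonal
term of the softmax denominator with the other terms (their Lemma~A.1; see
also~\cite{Nak25}). The other is to prove contraction by bounding inner products
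from below and lengths from above. The use of equiangular configurations goes
back to~\cite{GLPR25,CNQG24}, and convex hulls are a standard tool for attention
dynamics~\cite{GLPR23}. The formula for the derivative of attention that we
start from is also standard; see~\cite{KPM21} and~\cite[Lemma~C.2]{CAP24}, where
it serves to bound Lipschitz constants. Everything we use is proved below.

Giorlandino and Goldt~\cite{GG26} study random key and query matrices by methods
of statistical physics. They obtain the update
$\rho\mapsto\rho/(\rho+(1-\rho)Y)$ for the cosine between tokens, where $Y$ is
the limiting mean of $\sum_kA_{ik}^2$. Our formula~\eqref{e:limit} has the same
shape. More recently, Hayase and Karakida~\cite{HK26} determined the order of the
critical scale for a general row of scores, recovering $\log n$ for the simplex,
and Bruno et al.~\cite{BCLPR26} treated a fixed query with independent random
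keys. These results address different questions from the theorems considered
here, for which we know of no proof other than that of~\cite{CLPR26}.

Section~\ref{s:main} states the four theorems, numbered as in~\cite{CLPR26}, and
proves the one on angles in the simplex case. Appendix~\ref{a:forward} proves
the almost-simplex case, and Appendix~\ref{a:gradient} proves both gradient
theorems. Appendix~\ref{a:sharp}, which these proofs do not use, shows that our
contraction constant is optimal.

As in~\cite{CLPR26}, the symbol $o_n(1)$ stands for a quantity of norm at most
$C_1n^{-C_2}$. The constants $C_1,C_2>0$ may depend on the fixed parameters of
the statement, but not on $n$, $d$ or the token indices. In particular,
$(\log n)^2o_n(1)=o_n(1)$.

\section{The phase transition through the self-weight}\label{s:main}

Let $n\ge2$, $\beta>0$ and $\alpha\ge0$, and write $N(x)=x/\|x\|$. Given nonzero
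tokens $x_1,\dots,x_n\in\R^d$, the layer with a residual connection is
\begin{equation}\label{e:update}
  y_i=N(x_i),\qquad m_i=\att(y_i),\qquad x_i'=m_i+\alpha x_i,\qquad
  y_i'=N(x_i').
\end{equation}
Rescaling $x_i'$ does not change its direction, so $y_i'=N(z_i)$, where
\begin{equation}\label{e:z}
  z_i\coloneqq\frac{x_i'}{1+\alpha\|x_i\|}=\theta_iy_i+(1-\theta_i)m_i,
  \qquad \theta_i\coloneqq\frac{\alpha\|x_i\|}{1+\alpha\|x_i\|}\in[0,1).
\end{equation}
Both $m_i$ and $z_i$ lie in the convex hull of $y_1,\dots,y_n$. All inner
products $\langle y_k,y_l\rangle$ will be positive, so $z_i\ne0$.

Since $\langle y_i,y_k\rangle\le1=\langle y_i,y_i\rangle$, the self-weight
$p_i\coloneqq A_{ii}$ satisfies
\begin{equation}\label{e:p}
  A_{ik}\le p_i\quad\text{for all }k,\qquad\qquad
  \frac1{p_i}=\sum_{k=1}^n e^{-\beta(1-\langle y_i,y_k\rangle)} .
\end{equation}

\subsection{The simplex case}

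We begin with tokens of equal length at equal angles.

\begin{assumption}\label{as:simplex}
For some constants $q>0$ and $\rho\in(0,1)$, we have $\|x_i\|^2=q$ for all $i$
and $\langle y_i,y_j\rangle=\rho$ for all $i\ne j$.
\end{assumption}

All self-weights then have a common value $p$. For $\beta=\gamma\log n$,
Equation~\eqref{e:p} gives
\begin{equation}\label{e:pstar}
  p=\frac1{1+(n-1)n^{-\gamma(1-\rho)}}=p_*+o_n(1),\qquad
  p_*\coloneqq\begin{cases}
    0&\text{if }\gamma<\frac1{1-\rho},\\
    \frac12&\text{if }\gamma=\frac1{1-\rho},\\
    1&\text{if }\gamma>\frac1{1-\rho}.
  \end{cases}
\end{equation}

\begin{theorem}[\cite{CLPR26}]\label{t:simplex}
Let Assumption~\ref{as:simplex} hold, and put $s=\alpha\sqrt q$. The inner
products $\langle y_i',y_j'\rangle$, $i\ne j$, have a common value
$\rho'\in(\rho,1)$. If $\beta=\gamma\log n$ with $\gamma>0$ fixed, then
\begin{equation}\label{e:limit}
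  \rho'=\frac{\rho(s+1)^2}{\rho(s+1)^2+(1-\rho)(s+p_*)^2}+o_n(1).
\end{equation}
\end{theorem}

For $p_*=0,\frac12,1$, the denominator equals respectively
\[
  s^2+2s\rho+\rho,\qquad s^2+s(1+\rho)+\tfrac{1+3\rho}4,\qquad (s+1)^2,
\]
so these are the three limits of~\cite[Theorem~2.1]{CLPR26}. Without a residual
connection they reduce to $1$, $\frac{4\rho}{1+3\rho}$ and $\rho$.

\begin{proof}[Proof of Theorem~\ref{t:simplex}]
Let $\bar y=\frac1n\sum_ky_k$. Every off-diagonal weight equals
$\frac{1-p}{n-1}\in(0,p)$, so $m_i=\lambda y_i+(1-\lambda)\bar y$ with
$\lambda=p-\frac{1-p}{n-1}\in(0,1)$. By~\eqref{e:z},
\[
  z_i=ty_i+(1-t)\bar y,\qquad t=\frac{s+\lambda}{s+1}\in(0,1).
\]
The centroid $\bar y$ has the same inner product $r=\rho+\frac{1-\rho}n$ with
every $y_k$, and hence with itself. Therefore
$\langle z_i,z_j\rangle=t^2\langle y_i,y_j\rangle+(1-t^2)r$ for all $i,j$, and for
$i\ne j$,
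\begin{equation}\label{e:exact}
  \langle y_i',y_j'\rangle=\frac{t^2\rho+(1-t^2)r}{t^2+(1-t^2)r}\in(\rho,1).
\end{equation}
The denominator is at least $\rho$. Substituting $r=\rho+o_n(1)$ and
$t=\frac{s+p_*}{s+1}+o_n(1)$ gives~\eqref{e:limit}.
\end{proof}

Since~\eqref{e:exact} is exact, it also describes the window around the critical
point. If $\beta=(\log n+c)/(1-\rho)$ for a fixed $c\in\R$, then \eqref{e:limit}
holds with $p_*=1/(1+e^{-c})$.

\subsection{The almost-simplex case}

We now let the lengths and angles range over fixed intervals, which allows $d$
to be much smaller than $n$.

\begin{assumption}\label{as:almost}
For some constants $0<q_1\le q_2$ and $0<\rho_1\le\rho_2<1$, we have
$\|x_i\|^2\in[q_1,q_2]$ for all $i$ and
$\langle y_i,y_j\rangle\in[\rho_1,\rho_2]$ for all $i\ne j$.
\end{assumption}

\begin{remark}
In~\cite{CLPR26}, some pair is also required to attain $\rho_1$. The proofs do
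not need this. When it holds, \eqref{e:sub} below says that the largest angle
between tokens decreases.
\end{remark}

Let $\beta=\gamma\log n$. Every term of the sum in~\eqref{e:p} is at least
$n^{-\gamma(1-\rho_1)}$, and every term with $k\ne i$ is at most
$n^{-\gamma(1-\rho_2)}$. As $1-p_i\le\frac1{p_i}-1$, we get
\begin{equation}\label{e:pbounds}
  p_i\le n^{\gamma(1-\rho_1)-1},\qquad 1-p_i\le n^{1-\gamma(1-\rho_2)} .
\end{equation}
The thresholds in the next theorem are the values of $\gamma$ at which these two
exponents vanish. To state it, set
\[
  \theta\coloneqq\frac{\alpha\sqrt{q_2}}{1+\alpha\sqrt{q_2}},\qquad
  \kappa\coloneqq\rho_2+(1-\rho_2)\theta^2<1 .
\]

\begin{theorem}[\cite{CLPR26}, with an explicit constant]\label{t:almost}
Let Assumption~\ref{as:almost} hold, and let $\beta=\gamma\log n$ with
$\gamma>0$ fixed.

If $\gamma<\frac1{1-\rho_1}$, then
\begin{equation}\label{e:sub}
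  \liminf_{n\to\infty}\,\min_{i\ne j}\,\langle y_i',y_j'\rangle
  \ge\frac{\rho_1}\kappa=\rho_1+\varepsilon,\qquad
  \varepsilon\coloneqq\rho_1\,\frac{1-\kappa}\kappa>0 .
\end{equation}

If $\gamma>\frac1{1-\rho_2}$, then, uniformly in $i$ and $j$,
\begin{equation}\label{e:super}
\begin{gathered}
  \att(y_i)=y_i+o_n(1),\qquad x_i'=y_i+\alpha x_i+o_n(1),\\
  \langle y_i',y_j'\rangle=\langle y_i,y_j\rangle+o_n(1).
\end{gathered}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{a:forward}. Averaging cannot push an inner product
below $\rho_1$, while a small self-weight places $z_i$ well inside the unit ball.
Normalization then multiplies the inner products by a factor larger than one.

The statement in~\cite{CLPR26} lists only $\alpha,\rho_2,q_1,q_2$ as the
parameters of $\varepsilon$, although the constant produced by its proof is
proportional to $\rho_1$, as ours is. This dependence on $\rho_1$ is necessary,
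because the value of $\varepsilon$ in~\eqref{e:sub} cannot be increased
(Proposition~\ref{p:sharp}).

\subsection{Propagation of gradients}

Write $X=(x_1,\dots,x_n)$ and $X'=(x_1',\dots,x_n')$. The residual connection
only adds $\alpha I_{nd}$ to the Jacobian $\nabla_XX'$, and
following~\cite{CLPR26} we take $\alpha=0$. For a matrix, $\|\cdot\|$ denotes the
Frobenius norm. Let
\[
  \eta\coloneqq\frac1{nd}\|\nabla_XX'\|^2,\qquad P_j\coloneqq I_d-y_jy_j^\top .
\]
Thus $\eta$ is the mean squared singular value of the Jacobian, and
$P_j/\|x_j\|$ is the derivative of $N$ at $x_j$.

\begin{theorem}[\cite{CLPR26}]\label{t:gsimplex}
Let Assumption~\ref{as:simplex} hold, with $\alpha=0$ and $\beta=\gamma\log n$
for a fixed $\gamma>0$. With $p_*\in\{0,\frac12,1\}$ as in~\eqref{e:pstar},
\[
  \eta=\frac{p_*^2}q\Bigl(1-\frac1d\Bigr)+o_n(1).
\]
\end{theorem}

In the almost-simplex case, the two extreme regimes take the following form.

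\begin{theorem}[\cite{CLPR26}]\label{t:galmost}
Let Assumption~\ref{as:almost} hold, with $\alpha=0$ and $\beta=\gamma\log n$
for a fixed $\gamma>0$.

If $\gamma<\frac1{1-\rho_1}$, then
\[
  \eta\le\frac{4\gamma^2(\log n)^2}{q_1d}+o_n(1).
\]

If $\gamma>\frac1{1-\rho_2}$, then
$\eta\ge\frac1{q_2}\bigl(1-\frac1d\bigr)+o_n(1)$, and for all $i,j$,
\begin{equation}\label{e:block}
  \frac{\partial x_i'}{\partial x_j}
  =\delta_{ij}\frac{P_j}{\|x_j\|}+E_{ij}+c_{ij}I_d ,
\end{equation}
where the matrix $E_{ij}$ and the scalar $c_{ij}$ are $o_n(1)$, with constants
depending only on $\gamma,\rho_2,q_1$.
\end{theorem}

Both theorems follow from a single estimate, Lemma~\ref{l:frozen} in
Appendix~\ref{a:gradient}.

\section{Conclusion}

For simplex and almost-simplex inputs, the transition at $\beta\asymp\log n$ is
the passage of the self-weight from $0$ to $1$. The logarithm enters only
through~\eqref{e:p}, where a single term equal to $1$ competes with $n-1$ terms
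that are exponentially small in $\beta$. The consequences for angles and
gradients follow from identities and inequalities that hold at every context
length.

\appendix

\section{Proof of Theorem~\ref{t:almost}}\label{a:forward}

\begin{proof}[Proof of Equation~\eqref{e:sub}]
For every $k$, including $k=i$,
\[
  \langle m_i,y_k\rangle\le A_{ik}+(1-A_{ik})\rho_2\le\rho_2+p_i .
\]
Since $m_i$ is itself an average of the $y_k$, it follows that
$\langle m_i,m_i\rangle\le\rho_2+p_i$. Hence, by~\eqref{e:z} and
$\theta_i\le\theta$,
\[
  \|z_i\|^2\le\theta_i^2+(1-\theta_i^2)(\rho_2+p_i)\le\kappa+p_i .
\]
On the other hand, $\langle z_i,z_j\rangle$ is an average of the numbers
$\langle y_k,y_l\rangle$, all of which are at least $\rho_1$. Therefore
\[
  \langle y_i',y_j'\rangle=\frac{\langle z_i,z_j\rangle}{\|z_i\|\,\|z_j\|}
  \ge\frac{\rho_1}{\kappa+\max_kp_k}.
\]
If $\gamma<\frac1{1-\rho_1}$, then $\max_kp_k=o_n(1)$ by~\eqref{e:pbounds}.
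\end{proof}

\begin{proof}[Proof of Equation~\eqref{e:super}]
If $\gamma>\frac1{1-\rho_2}$, then \eqref{e:z} and~\eqref{e:pbounds} give
\[
  \|z_i-y_i\|\le\|m_i-y_i\|\le\sum_{k\ne i}A_{ik}\|y_k-y_i\|\le2(1-p_i)=o_n(1).
\]
This proves the first two claims. Since $y_i'$ is the unit vector nearest to
$z_i$, we have $\|y_i'-y_i\|\le2\|z_i-y_i\|=o_n(1)$, which proves the third.
\end{proof}

\section{Proof of Theorem~\ref{t:gsimplex} and Theorem~\ref{t:galmost}}
\label{a:gradient}

Here $\alpha=0$, so $x_i'=m_i$. Write $\nabla_XX'=F+R$, where $F$ is the Jacobian
obtained by treating the weights as constants. Its $d\times d$ blocks are
$F_{ij}=A_{ij}P_j/\|x_j\|$. Since $\|P_j\|^2=d-1$ and $\sum_jA_{ij}^2\le p_i$,
\begin{equation}\label{e:F}
  \frac{\|F\|^2}{nd}
  =\Bigl(1-\frac1d\Bigr)\frac1n\sum_{i,j}\frac{A_{ij}^2}{\|x_j\|^2}
  \le\frac{\max_ip_i}{q_1},
\end{equation}
where $q_1=q$ under Assumption~\ref{as:simplex}. This quantity is bounded, so by
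the triangle inequality,
\begin{equation}\label{e:transfer}
  \frac{\|R\|^2}{nd}=o_n(1)\quad\Longrightarrow\quad
  \eta=\frac{\|F\|^2}{nd}+o_n(1).
\end{equation}
Let $R_i=(R_{i1},\dots,R_{in})$ be the $i$th block row of $R$.

\begin{lemma}\label{l:frozen}
If $\|x_k\|^2\ge q_1$ for all $k$, then $\|R_i\|^2\le2\beta^2(1-p_i)/q_1$ for all
$i$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{l:frozen}]
Let $g_k\in\R^{nd}$ be the gradient of the score $a_{ik}$ with respect to $X$.
The gradient of $A_{ik}$ is $A_{ik}(g_k-\sum_lA_{il}g_l)$, so the product rule
gives
\[
  R_i=\sum_kA_{ik}\,y_k\Bigl(g_k-\sum_lA_{il}g_l\Bigr)^{\!\top}
     =\sum_kA_{ik}(y_k-m_i)\,g_k^\top .
\]
By the triangle inequality and Cauchy--Schwarz,
\[
  \|R_i\|^2\le\Bigl(\sum_kA_{ik}\|y_k-m_i\|^2\Bigr)
              \Bigl(\sum_kA_{ik}\|g_k\|^2\Bigr).
\]
The first factor equals $1-\|m_i\|^2\le1$. In the second, $g_i=0$ because
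$a_{ii}=\beta$ is constant. For $k\ne i$, the vector $g_k$ vanishes outside the
two blocks $\beta P_iy_k/\|x_i\|$ and $\beta P_ky_i/\|x_k\|$, so
$\|g_k\|^2\le2\beta^2/q_1$. These indices carry total weight $1-p_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gsimplex}]
The Gram matrix $(1-\rho)I_n+\rho\mathbf 1\mathbf 1^\top$ of the $y_i$ is positive
definite, so $d\ge n$. Lemma~\ref{l:frozen} then gives
$\|R\|^2/(nd)\le2\beta^2/(qn)=o_n(1)$. By~\eqref{e:F} and~\eqref{e:transfer},
\[
  \eta=\frac1q\Bigl(1-\frac1d\Bigr)\Bigl(p^2+\frac{(1-p)^2}{n-1}\Bigr)+o_n(1),
\]
and \eqref{e:pstar} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:galmost}]
By~\eqref{e:F} and Lemma~\ref{l:frozen},
\[
  \eta\le\frac{2\|F\|^2+2\|R\|^2}{nd}
      \le\frac{2\max_ip_i}{q_1}+\frac{4\beta^2}{q_1d}.
\]
Together with~\eqref{e:pbounds}, this settles the case
$\gamma<\frac1{1-\rho_1}$.

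If $\gamma>\frac1{1-\rho_2}$, then $1-p_i=o_n(1)$ by~\eqref{e:pbounds}, and so
$\|R_i\|=o_n(1)$ by Lemma~\ref{l:frozen}. The constants depend only on
$\gamma,\rho_2,q_1$. Applying~\eqref{e:transfer} and keeping only the terms $j=i$
in~\eqref{e:F} gives the lower bound on $\eta$. Finally, \eqref{e:block} holds
with
\[
  c_{ij}=\frac{A_{ij}-\delta_{ij}}{\|x_j\|},\qquad
  E_{ij}=R_{ij}-c_{ij}\,y_jy_j^\top ,
\]
and both are $o_n(1)$ because $|A_{ij}-\delta_{ij}|\le1-p_i$.
\end{proof}

\section{Optimality of the contraction constant}\label{a:sharp}

The bound~\eqref{e:sub} is attained by two clusters of tokens. Gram matrices with
such a block structure also appear in~\cite{HK26}, where they illustrate
different critical scales.

\begin{proposition}\label{p:sharp}
Fix $\alpha\ge0$, constants $q_1,q_2,\rho_1,\rho_2$ as in
Assumption~\ref{as:almost}, and $0<\gamma<\frac1{1-\rho_1}$. Let
$\beta=\gamma\log n$. There are configurations in $\R^{n+2}$ satisfying
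Assumption~\ref{as:almost} such that $\langle y_1,y_2\rangle=\rho_1$ and
$\langle y_1',y_2'\rangle\to\rho_1/\kappa$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Choose $u,v$ with $\|u\|^2=\|v\|^2=\rho_2$ and $\langle u,v\rangle=\rho_1$, and
orthonormal vectors $e_1,\dots,e_n$ orthogonal to both. Let $w_i=u$ for odd $i$
and $w_i=v$ for even $i$, and set
\[
  y_i=w_i+\sqrt{1-\rho_2}\,e_i,\qquad x_i=\sqrt{q_2}\,y_i .
\]
For $i\ne j$, the inner product $\langle y_i,y_j\rangle$ is $\rho_2$ if $i$ and
$j$ have the same parity, and $\rho_1$ otherwise. We have
\[
  m_i-w_i=\sum_kA_{ik}(w_k-w_i)+\sqrt{1-\rho_2}\,\sum_kA_{ik}e_k .
\]
The second sum has squared norm $\sum_kA_{ik}^2\le p_i=o_n(1)$. The first sum
vanishes if $\rho_1=\rho_2$, since then $u=v$. If $\rho_1<\rho_2$, only indices
of parity opposite to $i$ contribute to it. Each of them has at most
$n^{-\gamma(\rho_2-\rho_1)}$ times the weight of any index of the same parity as
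$i$, and they are at most twice as numerous. Their total weight is thus at most
$2n^{-\gamma(\rho_2-\rho_1)}$.

In both cases $m_i=w_i+o_n(1)$, so
$z_i=w_i+\theta\sqrt{1-\rho_2}\,e_i+o_n(1)$. Hence
$\langle z_1,z_2\rangle\to\rho_1$ and $\|z_i\|^2\to\kappa$.
\end{proof}

\end{document}
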